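\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diam}{diam}

\title{Fixed-Time Optimization in Discrete Time:\\ Exact Minimizers from a Bounded Number of Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-time gradient flows reach a minimizer exactly, within a time that does not depend on the initialization. Their Euler discretizations lose both properties. We show that both can nevertheless be attained by an algorithm that only evaluates gradients. Consider any family of objectives that is semialgebraic or, more generally, definable in an o-minimal structure. Every member that is $L$-smooth and satisfies the Polyak-\L{}ojasiewicz inequality with constant $\mu$ can be minimized \emph{exactly}, from any initial point, with $C\kappa\log^2(2\kappa)$ gradient evaluations. Here $\kappa=L/\mu$, and $C$ depends only on the family. For semialgebraic families, $C$ is polynomial in the dimension, the number of parameters, and the logarithms of the degree and of the number of defining polynomials. The objective may be nonconvex and may have non-isolated minimizers. The result follows from a general theorem that converts linear convergence into termination after a fixed number of oracle calls. We also prove robustness to arbitrary small gradient errors, and show that the dependence on the family and on $\kappa$ cannot be removed.
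\end{abstract}

\section{Introduction and Related Work}

The cost of a first-order method normally grows with the initial distance $R$ to the solution set and with the inverse of the tolerance $\epsilon$. Under the Polyak-\L{}ojasiewicz (PL) inequality, gradient descent uses a number of gradients proportional to $\log(R/\epsilon)$ \cite{karimi}. In continuous time this factor can be eliminated. Building on the notion of fixed-time stability \cite{polyakov}, Garg and Panagou \cite{garg} rescaled the gradient flow so that it arrives at the minimizer before a time that is the same for all initial points. Ozaslan and Jovanovi\'c \cite{ozaslan} extended this rescaling to a broad class of exponentially stable flows.

Budhraja, Baranwal, Garg and Hota \cite{budhraja} set out to carry this behavior over to iterative algorithms. They showed that the Euler scheme with a small enough step $\eta$ reaches an $\epsilon$-neighborhood of the minimizer in $O(1/\eta)$ iterations. However, the admissible $\eta$ depends on $\epsilon$ and on the initial point. For fixed $\eta$, the scheme diverges on $f(x)=x^2/2$ when $|x_0|$ is large. Other discrete-time constructions need more than gradients. The consistent discretizations of \cite{peb} are implicit, and the fixed-time optimization examples of Rubaiyat and Poveda \cite{rubaiyat} have either a quadratic objective or access to the inverse of the gradient map. The question that motivates \cite{budhraja} thus remains: on which classes of objectives can one reach a minimizer with a fixed number of gradient evaluations?

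Finite termination is classical for quadratics \cite{hs} and for certain piecewise linear problems \cite{fk}. It also holds for convex functions with rational minimizers, at a cost that grows with their bit length \cite{jiang}. In a family that is jointly analytic in the variable and the parameters, boundedly many evaluations identify the objective \cite{sontag}. Identification is impossible for piecewise defined families, since a piece can be arbitrarily small and lie anywhere. For general semialgebraic problems, the strongest guarantees we know of are local superlinear rates \cite{bdl,cd}. In particular, Charisopoulos and Davis \cite{cd} combine a linearly convergent method with Newton-type steps that use generalized derivatives of a residual. Their count contains a $\log\log(1/\epsilon)$ term and a term that depends on the initial point.

In this paper, we prove that \emph{every} family definable in an o-minimal structure admits a fixed-time gradient method on its smooth PL members (Theorem~\ref{thm:main}). The method returns an exact minimizer, and its cost is bounded in terms of the family and the condition number $\kappa$ alone. For semialgebraic families the cost is polynomial in $\kappa$ and in the size of the description, even when there are exponentially many pieces. We deduce this from a discrete counterpart of the principle in \cite{ozaslan}: on a tame class of Lipschitz residuals, any linearly convergent routine can be turned into one that terminates in fixed time (Theorem~\ref{thm:general}). We then show that the same number of gradients gives accuracy $\epsilon$ when they are known to only $O(\log(R/\epsilon))$ bits (Theorem~\ref{thm:robust}). Finally, we give lower bounds in terms of the description size and of $\kappa$ (Theorem~\ref{thm:lower}). All results concern oracle complexity. The computation between queries involves quantifier elimination, and we do not claim that it is efficient.

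The proof does not try to identify the objective. It shows that an oracle cannot give many answers without either revealing a minimizer or lowering the dimension of the set of consistent objectives. Measuring progress on the consistent hypotheses is an idea from learning theory \cite{littlestone}. Lemma~\ref{lem:anchors} uses the bounded variation of definable curves in the manner of \cite{yomdin,kurdyka}, and Step~2 in the proof of Theorem~\ref{thm:general} resembles the ring separators of nearest neighbor search \cite{im}.

\medskip
\noindent{\bf Notation}: The Euclidean norm is $\|\cdot\|$, and $B(x,r)$ is the closed ball with center $x$ and radius $r$. The closure of a set $A$ is $\overline A$, and its frontier is $\partial A=\overline A\setminus A$. The vertical fibers of $A\subseteq\R^k\times\R$ are the sets $\{y:(x,y)\in A\}$. Constants in $O(\cdot)$ are absolute unless stated otherwise. All algorithms are deterministic.

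\section{Preliminaries}

Fix an o-minimal expansion of the real field, and call its sets \emph{definable}. The basic example is the collection of semialgebraic sets. The exponential function may also be adjoined \cite{wilkie}. We consider the problem $\min_{x\in\R^n}f(x)$, where an oracle returns $\nabla f(x)$ at any chosen point $x$.

\begin{assumption}\label{as:family}
The function $f$ is an unknown member of a known family $\cF=\{f_\theta:\theta\in\Theta\}$ of $C^1$ functions on $\R^n$, where $\Theta\subseteq\R^{d}$ and the graph $\{(\theta,x,f_\theta(x))\}$ is definable.
\end{assumption}

\begin{assumption}\label{as:pl}
For known constants $0<\mu\le L$, the gradient of $f$ is $L$-Lipschitz, $f$ attains its minimum $f^\star$ on a nonempty set $X^\star$, and $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^\star)$ for all $x$.
\end{assumption}

The set $\Theta$ need not be bounded, so $\cF$ may be closed under translations. We write $\kappa=L/\mu$. Assumption~\ref{as:pl} implies \cite{karimi}
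\begin{equation}\label{eq:eb}
\mu\dist(x,X^\star)\le\|\nabla f(x)\|\le L\dist(x,X^\star),\qquad \|\nabla f(x)\|^2\le 2L(f(x)-f^\star).
\end{equation}

We use the following standard facts \cite{vdd}. First-order formulas in definable sets define definable sets. A definable subset of $\R$ is a finite union of points and intervals. Definable sets have $C^1$ cell decompositions, so a definable subset of $\R^k$ has dimension $k$ exactly when it has interior, and is otherwise nowhere dense. If a definable surjection has $k$-dimensional fibers, its domain has dimension $k$ more than its image. Finally, $\dim\partial A<\dim A$ for nonempty definable $A$.

A semialgebraic subset of $\R^\nu$ has \emph{size} at most $m$ if it is a Boolean combination of sign conditions on $s$ real polynomials of degree at most $D$, where $s,D\ge2$ and
\[
\nu+\log_2(sD)\le m .
\]
The coefficients play no role. The size of a family is the size of its graph.

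Given some semialgebraic sets of size at most $m$, call a first-order formula \emph{short} if it has $m^{O(1)}$ variables, $2^{m^{O(1)}}$ atoms, and $O(1)$ nested blocks of quantifiers. An atom is a membership in a given set or a polynomial condition of degree $O(1)$. Arbitrary real constants are allowed. Closures, interiors, infima and derivatives are expressed by short formulas, and so is any composition of $O(1)$ such operations. When the given sets are merely definable, every formula counts as short.

\begin{lemma}[\textbf{Uniform Bounds}]\label{lem:uniform}
Consider the sets defined by finitely many short formulas, as their real constants vary.
\begin{enumerate}
\item[(a)] A point of each nonempty such set can be selected by a short formula.
\item[(b)] There is an integer $M\ge2$ with the following property. For each such set $X\subseteq\R^2$ with finite vertical fibers, there are at most $M$ breakpoints in $\R$ such that, over each complementary open interval, $X$ is a union of at most $M$ disjoint graphs of monotone $C^1$ functions.
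\item[(c)] In the semialgebraic case, these sets have size $m^{O(1)}$, and $\log M=m^{O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $X\ne\emptyset$, consider $\min\{\dist(x,\partial X),(1+\|x\|^2)^{-1}\}$ on $\overline X$, with $\dist(x,\emptyset)=\infty$. This function is continuous and tends to zero at infinity. It is positive somewhere because $\dim\overline{\partial X}<\dim X$. Its maximizers therefore form a nonempty compact subset of $X$. Select the lexicographically least one.

(b) Treat the constants as additional leading coordinates. Take a $C^1$ cell decomposition of the total set, and refine it by the signs of the derivatives of the sections in the first planar coordinate. The number of cells gives a bound for all values of the constants.

(c) Eliminating one block of quantifiers from a formula with $\nu$ variables and $s$ polynomials of degree at most $D$ leaves $(sD)^{O(\nu^2)}$ polynomials of degree $D^{O(\nu)}$ \cite[Theorem 14.16]{bpr}. Each of the $O(1)$ levels thus changes the size polynomially. For a planar set as in (b), let $Q$ be the squarefree part of the product of its nonzero defining polynomials. A cylindrical decomposition adapted to these polynomials and to both partial derivatives of $Q$ has the required form. In the plane it has $(sD)^{O(1)}$ cells \cite[Chapter 11]{bpr}.
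\end{proof}

For example, suppose $f_\theta(x)$ is computed from $(\theta,x)$ by $l$ arithmetic operations, square roots and maxima. Introducing one variable per operation shows that the family has size $(n+d+l)^{O(1)}$.

\section{From Linear to Fixed-Time Convergence}

In this section we look for a zero of an unknown nonnegative $1$-Lipschitz function $\rho$ on $\R^n$, called the \emph{residual}. The main example is $\rho=\|\nabla f\|/L$. An oracle call at $x$ reveals $\rho(x)$, and possibly more. For $H,K\ge1$, an \emph{$(H,K)$-routine} for $\rho$ takes a point $x$, makes at most $H$ oracle calls in $B(x,K\rho(x))$, and returns a queried point $x^+$ with $\rho(x^+)\le\rho(x)/4$.

For a set $V$ of functions and a tuple $w=(w_1,\dots,w_k)$ of points of $\R^n$, put
\[
V(w)=\{(g(w_1),\dots,g(w_k)):g\in V\}\subseteq\R^k .
\]
Call $w$ a \emph{witness} for $V$ if $V(w)$ has nonempty interior. Subtuples of witnesses are witnesses. The \emph{rank} of $V$ is the largest length of a witness. A nonempty set has rank at least $0$, and we put $\rank\emptyset=-1$.

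\begin{assumption}\label{as:tame}
The residual belongs to a known class $\cR$ of nonnegative $1$-Lipschitz functions. The rank of $\cR$ is at most $p$, and $T_q=\{(w,b):w\in(\R^n)^q,\ b\in\cR(w)\}$ is definable for every $q\ge1$.
\end{assumption}

We say that $\cR$ has size at most $m$ if $T_1,\dots,T_{2p+1}$ are semialgebraic of size at most $m$. These are the given sets for the short formulas in this section.

\begin{lemma}\label{lem:closure}
The pointwise closure $\cR$ of a definable $p$-parameter family $\cR_0$ of nonnegative $1$-Lipschitz functions satisfies Assumption~\ref{as:tame}. If $\cR_0$ is semialgebraic of size $m$, then $\cR$ has size $m^{O(1)}$.
\end{lemma}
\begin{proof}
By the Arzel\`a--Ascoli theorem, $\cR(w)=\overline{\cR_0(w)}$ for every nonempty tuple $w$. This set has dimension at most $p$ and is definable uniformly in $w$. For tuples of length at most $2p+1$ the defining formula is short.
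\end{proof}

\subsection{Informative Queries}

Let $V\ni\rho$ consist of the members of $\cR$ that agree with at most $p$ recorded values of $\rho$, and let $k=\rank V$. Put $V_{x,y}=\{g\in V:g(x)=y\}$ and
\[
Z=\{(x,y)\in\R^n\times[0,\infty):\rank V_{x,y}\ge k\}.
\]
The set $Z$ is known to the algorithm and is defined by a short formula. A query $x$ is \emph{informative} if $(x,\rho(x))\notin Z$. Recording its answer lowers the rank.

Call $(z,y)\in Z$ \emph{regular} if, in some open box around it, $Z$ is the graph of a $C^1$ function $h$ on the base of the box. In that case put $a(z,y)=\nabla h(z)$. Let $E\subseteq\R^n$ be the projection of the set of points of $Z$ that are not regular.

\begin{lemma}\label{lem:Z}
The set $Z$ has finite vertical fibers, $\dim E<n$, and $\|a(z,y)\|\le1$ at every regular point.
\end{lemma}
\begin{proof}
We first show that the witnesses of length $k\ge1$ for a set $V'=V_{x,y}$ form an open set. Otherwise, there are a witness $w$ and a definable curve of non-witnesses $w(s)$, $0<s<1$, with $\|w(s)-w\|<s$. The set $A=\{(s,b):b\in V'(w(s))\}$ has dimension at most $k$. The members of $V'$ are continuous, so $\{0\}\times V'(w)\subseteq\partial A$. This contradicts $\dim\partial A<k$.

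Consequently, $Z$ is the countable union, over $k$-tuples $w$ of rational points, of the definable sets
\[
Z_w=\{(x,y): w\text{ is a witness for }V_{x,y}\}.
\]
This is also true for $k=0$, with $w$ the empty tuple. If the fiber of $Z_w$ over $x$ were infinite, then $V(w,x)$ would have dimension $k+1$, contrary to $\rank V=k$. The fibers of $Z$ are thus countable and definable, hence finite. In a $C^1$ cell decomposition adapted to $Z$, all points of $Z$ over open cells of $\R^n$ are regular. Therefore $\dim E<n$.

Now let $h$ be the function associated with a regular point, and let $W$ be any open ball in its domain. By Baire's theorem, there is a tuple $w$ such that $\{x\in W:(x,h(x))\in Z_w\}$ has interior. Hence
\[
U=\{(x,b)\in W\times\R^k:(b,h(x))\in V(w,x)\}
\]
has dimension $n+k$. On the other hand, $Y=\{(x,b,y):x\in W,\ (b,y)\in V(w,x)\}$ has empty interior, because $\rank V=k$. By cell decomposition, $U$ contains an open box $W'\times O$ over which $Y$ is a finite union of disjoint continuous graphs, one of which is $y=h(x)$.

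Pick $(x',b)$ in this box and $g\in V$ that takes the values $b$ at $w$ and $h(x')$ at $x'$. The connected set $\{(x,b,g(x)):x\in W'\}$ lies in $Y$ and meets that graph. So $h=g$ on $W'$, and $\|\nabla h\|\le1$ there. Since $W$ was arbitrary and $\nabla h$ is continuous, the bound holds throughout the domain of $h$.
\end{proof}

The planar sets in the next two proofs are defined by finitely many short formulas. The recorded values, subspaces, lines and tolerances enter only as real constants. We fix $M$ as in Lemma~\ref{lem:uniform} for these formulas. Thus $M$ depends only on $\cR$.

\subsection{Flat Directions}

Let $P\subseteq\R^n$ be an affine subspace of positive dimension, and let $\eta>0$. For $c\in P$ and $t>0$, call $(c,t)$ \emph{rigid} if, for every unit vector $v$ parallel to $P$, some regular point $(z,y)$ satisfies
\begin{equation}\label{eq:rigid}
\|z-c\|\le t,\qquad y\le2t,\qquad |a(z,y)^\intercal v|>\eta .
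\end{equation}
One finite set accounts for the rigid pairs at all scales. This is what removes the dependence on the initial point and on the accuracy.

\begin{lemma}[\textbf{Anchor Points}]\label{lem:anchors}
There is a set $S\subseteq P$ with $|S|\le M^n$ such that every rigid pair $(c,t)$ satisfies $\dist(c,S)\le\Gamma t$, where $\Gamma=16n^{3/2}M/\eta$.
\end{lemma}
\begin{proof}
Fix a coordinate $i$, and let $W_t=\{c_i:(c,t)\text{ is rigid}\}\subseteq\R$. These sets increase with $t$. We claim that their Lebesgue measure satisfies
\begin{equation}\label{eq:measure}
|W_t|\le 8nMt/\eta .
\end{equation}
For $u\in W_t$, use Lemma~\ref{lem:uniform}(a) to select $c(u)$ with $c_i(u)=u$ and $(c(u),t)$ rigid. For all but finitely many $u\in W_t$, the derivative $c'(u)$ exists, is parallel to $P$, and has norm at least $1$. Select a regular point $(z(u),y(u))$ that satisfies \eqref{eq:rigid} for $v=c'(u)/\|c'(u)\|$, and put $\zeta(u)=z(u)-c(u)$.

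Outside a finite set, $z$ and $y$ are differentiable. Since $Z$ is locally a graph at regular points, $y'=a(z,y)^\intercal z'$. Lemma~\ref{lem:Z} gives
\[
\eta<|a(z,y)^\intercal c'|=|y'-a(z,y)^\intercal \zeta'|\le|y'|+\sum_{j=1}^n|\zeta_j'| .
\]
Each of the functions $y,\zeta_1,\dots,\zeta_n$ has at most $M+1$ monotone pieces and takes values in an interval of length $2t$. Integration over $W_t$ yields $\eta|W_t|\le2(n+1)(M+1)t$, which implies \eqref{eq:measure}.

Define $\psi(u)=\inf\{t:u\in W_t\}$ on $\bigcup_tW_t$, and let $S_i$ be the set of breakpoints of its graph. Take $u\in W_t\setminus S_i$. The function $\psi$ is defined and monotone on the component of $\R\setminus S_i$ containing $u$. On one side of $u$ in this component we have $\psi\le\psi(u)\le t$, so that whole side lies in $W_{2t}$. By \eqref{eq:measure}, it is bounded and ends at a point of $S_i$ within $16nMt/\eta$ of $u$. Take $S$ to be the orthogonal projection of $S_1\times\dots\times S_n$ onto $P$.
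\end{proof}

Call a unit vector $v$ \emph{$\sigma$-flat} on a set $A\subseteq\R^n$ if $|a(z,\rho(z))^\intercal v|\le\sigma$ whenever $z\in A$ and $(z,\rho(z))$ is a regular point of $Z$. If $\rho$ is observed to change quickly in a flat direction, its graph must leave $Z$ nearby. The next lemma finds such a place, however close together the branches of $Z$ may be.

\begin{lemma}[\textbf{Weighted Bisection}]\label{lem:bisect}
Let $0<\sigma\le1/8$ and $\lambda>0$, and suppose that $\rho(x+\lambda v)-\rho(x)\ge8\sigma\lambda$. Suppose also that $v$ is $\sigma$-flat on the $\lambda$-neighborhood of the segment $[x,x+\lambda v]$. Then an informative query can be found with $O(\log(M/\sigma))$ oracle calls in this neighborhood.
\end{lemma}
\begin{proof}
Since $\dim E<n$, we can choose $x'\in B(x,\sigma\lambda)$ so that the line $z(\tau)=x'+\tau v$ meets $E$ in a finite set. By Lemma~\ref{lem:uniform}(b), this set has at most $M$ points. The function $\phi(\tau)=\rho(z(\tau))$ is $1$-Lipschitz and has secant slope at least $6\sigma$ on $[0,\lambda]$. Put
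\[
X=\{(\tau,y):z(\tau)\notin E,\ (z(\tau),y)\in Z,\ |a(z(\tau),y)^\intercal v|\le\sigma\}.
\]
Mark the breakpoints of $X$ and the values $\tau$ with $z(\tau)\in E$. Starting from $[0,\lambda]$, query a median interior mark and keep the side with the larger secant slope. After $O(\log M)$ repetitions the interval has no interior mark. Remove a fraction $\sigma$ of its length from each end.

This leaves a closed interval of length $\lambda_0>0$ that contains no mark and on which the secant slope of $\phi$ is at least $4\sigma$. Over it, $X$ consists of graphs $h_1<\dots<h_q$ with $q\le M$. Each $h_i$ is $\sigma$-Lipschitz, because its derivative is $a^\intercal v$. By flatness, every uninformative answer in this interval lies on one of the graphs.

Query both endpoints, and suppose from now on that no query is informative. Put $\gamma=\sigma\sqrt{\lambda_0/M}$. We maintain an interval $[\alpha,\beta]$ and indices $i<j$ such that $\phi(\alpha)\le h_i(\alpha)$, $\phi(\beta)\ge h_j(\beta)$, and
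\begin{equation}\label{eq:gain}
\Delta:=h_j(\beta)-h_i(\alpha)-\sigma(\beta-\alpha)\ \ge\ \gamma\sqrt{(j-i)(\beta-\alpha)} .
\end{equation}
Initially, use the graphs that contain the two endpoint answers. Then $\Delta\ge3\sigma\lambda_0$, which implies both $i<j$ and \eqref{eq:gain}.

Query the midpoint $\xi$, and let $\phi(\xi)=h_l(\xi)$. If $l\le i$, keep the right half. If $l\ge j$, keep the left half. In both cases keep the same indices. Then $\Delta$ does not decrease, because the graphs are $\sigma$-Lipschitz. If $i<l<j$, assign the indices $(i,l)$ to the left half and $(l,j)$ to the right half. Their values of $\Delta$ add up to the old one, while
\[
\sqrt{(l-i)(\beta-\alpha)/2}+\sqrt{(j-l)(\beta-\alpha)/2}\le\sqrt{(j-i)(\beta-\alpha)} .
\]
So one half satisfies \eqref{eq:gain}, and we keep it.

At all times, $\beta-\alpha\ge\phi(\beta)-\phi(\alpha)\ge\Delta\ge\gamma\sqrt{\beta-\alpha}$. Hence $\beta-\alpha\ge\sigma^2\lambda_0/M$. The interval can therefore be halved at most $\log_2(M/\sigma^2)$ times before an informative query occurs.
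\end{proof}

\subsection{The Fixed-Time Algorithm}

\begin{theorem}[\textbf{Linear to Fixed-Time Convergence}]\label{thm:general}
Suppose that Assumption~\ref{as:tame} holds and that an $(H,K)$-routine for $\rho$ is available. There is an algorithm that, from any $x_0\in\R^n$, queries an exact zero of $\rho$ within
\[
O\big((p+1)\,n^2H\,\log M\,\log(nMK)\big)
\]
oracle calls, all in $B(x_0,3K\rho(x_0))$. The constant $M$ depends only on $\cR$. If $\cR$ has size at most $m$, the number of calls is at most $m^{O(1)}H\log(2K)$.
\end{theorem}
\begin{proof}
Set
\[
\sigma=\frac1{32K},\qquad \eta=\frac{\sigma}{\sqrt n},\qquad \Gamma=\frac{16n^{3/2}M}{\eta},\qquad \Lambda=8K\Gamma,\qquad \ell=\lceil\log_2(4\Lambda)\rceil ,
\]
and write $\Omega(x)=B(x,\Lambda\rho(x))$. The algorithm stops whenever it queries a zero, so we assume that all observed residuals are positive. It runs in phases. During a phase, $V$ and $Z$ are fixed. The phase ends at its first informative query, and only that answer is recorded. We show that each phase ends after a bounded number of calls.

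A \emph{state} is a pair $(P,x)$, where $P$ is an affine subspace, $x\in P$, and the normal space of $P$ has an orthonormal basis of vectors that are $\eta$-flat on $\Omega(x)$. Every unit normal is then $\sigma$-flat on $\Omega(x)$. The pair $(\R^n,x)$ is always a state. If $(P,x)$ is a state, $y\in P$ and $\Omega(y)\subseteq\Omega(x)$, then $(P,y)$ is a state.

\smallskip
\noindent\textbf{Step 1: Descent inside $P$.} From a state $(P,x)$, run the routine to obtain $x^+$, and query its orthogonal projection $y$ onto $P$. Both $\|y-x\|$ and $\lambda=\|y-x^+\|$ are at most $K\rho(x)$. If $\rho(y)>\rho(x)/2$, then $\lambda>0$ and
\[
\rho(y)-\rho(x^+)>\rho(x)/4\ge8\sigma\lambda .
\]
The segment $[x^+,y]$ is normal to $P$, and its $\lambda$-neighborhood lies in $B(x,2K\rho(x))\subseteq\Omega(x)$. In this case Lemma~\ref{lem:bisect} ends the phase.

Otherwise $\rho(y)\le\rho(x)/2$, and $\Omega(y)\subseteq\Omega(x)$ because $K+\Lambda/2\le\Lambda$. We call $\ell$ consecutive such steps a \emph{descent}. A descent from $x$ either ends the phase or returns $y\in P$ with
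\begin{equation}\label{eq:descent}
\|y-x\|\le2K\rho(x),\qquad 4\Lambda\rho(y)\le\rho(x),\qquad\Omega(y)\subseteq\Omega(x).
\end{equation}
If $P$ is a single point, the projection is $x$ itself, so the first step ends the phase. In the next two steps we take $\dim P\ge1$ and assume that the phase continues.

\smallskip
\noindent\textbf{Step 2: Moving away from the anchors.} Let $S\subseteq P$ be given by Lemma~\ref{lem:anchors}, and suppose $S_0=S\cap\Omega(x)\ne\emptyset$. Call a subset of $S_0$ a \emph{majority} if it has more than $|S_0|/2$ points. Any two majorities intersect. Fix a majority $T$ of least diameter. We find $y\in P$ such that $\Omega(y)\subseteq\Omega(x)$ and $S\cap\Omega(y)$ is not a majority.

Descend from $x$ to $x'$. If $S\cap\Omega(x')$ is not a majority, take $y=x'$. Otherwise, query a point $s\in T\cap\Omega(x')$. By \eqref{eq:descent},
\[
\rho(s)\le(1+\Lambda)\rho(x')\le\tfrac12\rho(x),\qquad \|s-x\|\le(2K+\tfrac14)\rho(x)\le\tfrac12\Lambda\rho(x).
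\]
Hence $\Omega(s)\subseteq\Omega(x)$. Descend from $s$ to $y$. If $S\cap\Omega(y)$ were a majority, it would meet $T$, and the choice of $T$ would give $\diam T\le2\Lambda\rho(y)$. Then $\|s-y\|\le3\Lambda\rho(y)$, and
\[
\rho(s)\le(1+3\Lambda)\rho(y)<4\Lambda\rho(y)\le\rho(s),
\]
a contradiction. After at most $1+n\log_2M$ repetitions, we therefore reach a state $(P,x)$ with $S\cap\Omega(x)=\emptyset$.

\smallskip
\noindent\textbf{Step 3: Lowering the dimension of $P$.} In this state, put $t=8K\rho(x)$. Then $\dist(x,S)>\Lambda\rho(x)=\Gamma t$, so $(x,t)$ is not rigid. Choose a unit vector $v$ parallel to $P$ for which no regular point satisfies \eqref{eq:rigid} with $c=x$. This choice uses only the known set $Z$. Since $\rho\le2t$ on $B(x,t)$, the vector $v$ is $\eta$-flat on $B(x,t)$. Descend from $x$ to $y$. By \eqref{eq:descent}, $\Omega(y)\subseteq B(x,t)\cap\Omega(x)$. Therefore
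\[
\big(\{z\in P:v^\intercal(z-y)=0\},\ y\big)
\]
is a state whose subspace has dimension $\dim P-1$.

\smallskip
\noindent\textbf{Step 4: Counting.} After at most $n$ passes through Steps 2 and 3, the subspace is a point and Step 1 ends the phase. A phase thus uses $O(n^2\log M)$ descents, each with $O(\ell H)$ calls, and at most one application of Lemma~\ref{lem:bisect}.

Each informative query lowers the rank of $V$. The rank starts at most $p$ and stays nonnegative, since $\rho\in V$. So at most $p$ values are ever recorded, and one of the first $p+1$ phases must query a zero. As $\ell=O(\log(nMK))$, the stated count follows. The semialgebraic bound follows from Lemma~\ref{lem:uniform}(c) and $n,p\le m$.

To confine the queries, first apply the routine $\ell$ times from $x_0$, obtaining $x_1$, and start every phase at $(\R^n,x_1)$. The preliminary queries lie in $B(x_0,2K\rho(x_0))$. All later ones lie in $\Omega(x_1)\subseteq B(x_0,3K\rho(x_0))$.
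\end{proof}

\section{A Fixed-Time Gradient Method}

We now apply Theorem~\ref{thm:general} with gradient descent as the routine.

\begin{theorem}[\textbf{Exact Minimization in Fixed Time}]\label{thm:main}
For every family $\cF$ as in Assumption~\ref{as:family} there is a constant $C$ with the following property. For all $0<\mu\le L$, there is an algorithm that, for every $f\in\cF$ satisfying Assumption~\ref{as:pl} and every $x_0\in\R^n$, finds an exact minimizer of $f$ with at most
\[
N=\lceil C\kappa\log^2(2\kappa)\rceil
\]
gradient evaluations. All queries lie within $c_\kappa\dist(x_0,X^\star)$ of $x_0$, where $c_\kappa$ depends only on $\kappa$. If $f$ is also known to be convex, then $\lceil C\log^2(2\kappa)\rceil$ evaluations suffice. If $\cF$ is semialgebraic of size $m$, one can take $C=m^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\cR$ be the pointwise closure of the family
\begin{equation}\label{eq:class}
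w\longmapsto\frac{\|\nabla f_\theta(u+rw)\|}{L'r},
\end{equation}
where $\theta\in\Theta$, $u\in\R^n$ and $r,L'>0$ range over all values for which $\nabla f_\theta$ is $L'$-Lipschitz. This family is defined from $\cF$ by a short formula. By Lemma~\ref{lem:closure}, $\cR$ satisfies Assumption~\ref{as:tame} with $p=d+n+2$, and has size $m^{O(1)}$ in the semialgebraic case. It does not depend on $\mu$ or $L$, and it contains $\rho=\|\nabla f\|/L$.

The iteration $z_{k+1}=z_k-\nabla f(z_k)/L$ with $z_0=x$ satisfies $f(z_k)-f^\star\le e^{-k/\kappa}(f(x)-f^\star)$ \cite[Theorem 1]{karimi}. By \eqref{eq:eb} and the PL inequality,
\[
\rho(z_k)^2\le\kappa e^{-k/\kappa}\rho(x)^2 .
\]
Since $\|z_{k+1}-z_k\|=\rho(z_k)$, this is an $(H,K)$-routine with $H=1+\lceil\kappa\ln(16\kappa)\rceil$ and $K=H\sqrt\kappa$. Theorem~\ref{thm:general} gives the bound $N$. Since $\rho(x_0)\le\dist(x_0,X^\star)$, we can take $c_\kappa=3K$.

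Now let $f$ be convex. By \eqref{eq:eb}, the ball $B(x,\kappa\rho(x))$ contains a minimizer, so $f-f^\star\le2L\kappa^2\rho(x)^2$ on it. Run the center of gravity method on this ball. Its queries depend only on gradients. Among its first $k$ queries is a point $z$ with $f(z)-f^\star\le2L\kappa^2\rho(x)^2(1-1/e)^{k/n}$ \cite[Theorem 2.1]{bubeck}. By \eqref{eq:eb}, $\rho(z)^2\le4\kappa^2(1-1/e)^{k/n}\rho(x)^2$. Returning the query with the smallest gradient gives a routine with $H=O(n\log(2\kappa))$ and $K=\kappa$, and Theorem~\ref{thm:general} applies again.
\end{proof}

Theorem~\ref{thm:main} provides both parts of fixed-time stability. The iterates stay near $X^\star$ if they start near it, and the settling time is uniformly bounded. For semialgebraic objectives, prior knowledge of the family and of the constants can be dropped.

\begin{corollary}[\textbf{A Universal Method}]
For each $n$ there is a single algorithm, using only gradients, that stops at an exact minimizer of every semialgebraic function $f$ on $\R^n$ that satisfies Assumption~\ref{as:pl} for some unknown $\mu$ and $L$. Its number of queries is bounded uniformly over all initial points and all translates of $f$.
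\end{corollary}
\begin{proof}
The $C^1$ functions whose graphs have size at most $j$ form a semialgebraic family $\cF_j$, parametrized by the coefficients and by one of finitely many Boolean formulas. This family is closed under translations. For $j=1,2,\dots$, run the algorithm of Theorem~\ref{thm:main} for $\cF_j$, $L=j$ and $\mu=1/j$. Abandon a run if it exhausts its budget or its next instruction is undefined. Stop at the first zero gradient, which certifies a minimizer by the PL inequality. This happens no later than the first $j$ with $f\in\cF_j$ and $j\ge\max\{L,1/\mu\}$.
\end{proof}

Theorem~\ref{thm:general} also applies to nonexpansive fixed-point iterations, such as proximal gradient and Douglas--Rachford iterations for convex problems.

\begin{corollary}[\textbf{Fixed Points}]
Let $G$ be an unknown member of a definable family of nonexpansive maps of $\R^n$. Suppose that $\operatorname{Fix}G\ne\emptyset$ and that $\dist(x,\operatorname{Fix}G)\le\kappa\|x-G(x)\|$ for all $x$, where $\kappa\ge1$ is known. From any initial point, an exact fixed point can be found with $\lceil C\kappa^2\log^2(2\kappa)\rceil$ evaluations of $G$. Here $C$ depends only on the family, and $C=m^{O(1)}$ for a semialgebraic family of size $m$.
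\end{corollary}
\begin{proof}
Put $T=(I+G)/2$, $\rho(x)=\|x-Tx\|$ and $r(x)=\dist(x,\operatorname{Fix}G)$. Then $\rho$ is $1$-Lipschitz, $\rho\le r\le2\kappa\rho$, and $\rho(Tx)\le\rho(x)$. Since $T$ is firmly nonexpansive,
\[
r(Tx)^2\le r(x)^2-\rho(x)^2\le\big(1-\tfrac1{4\kappa^2}\big)r(x)^2 .
\]
Iterating $T$ is thus a routine with $H=K=O(\kappa^2\log(2\kappa))$. Apply Lemma~\ref{lem:closure} and Theorem~\ref{thm:general}.
\end{proof}

\section{Robustness Analysis}

The algorithm above tests exact membership in $Z$. We now show that the fixed query count does not depend on exact answers. The errors below are arbitrary and need not be definable.

\begin{theorem}[\textbf{Robustness}]\label{thm:robust}
Fix $\cF$, $\mu$ and $L$, and let $N$ and $c_\kappa$ be as in Theorem~\ref{thm:main}. There is a function $\omega$ with $\omega(\delta)\to0$ as $\delta\downarrow0$ for which the following holds under Assumptions~\ref{as:family} and~\ref{as:pl}. Given $\delta,R>0$ and $x_0$ with $\dist(x_0,X^\star)\le R$, an algorithm makes $N$ gradient queries in $B(x_0,c_\kappa R)$, each answered with an error of norm at most $\delta LR$, and returns $x$ with
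\[
\dist(x,X^\star)\le \omega(\delta)R .
\]
If $\cF$ is semialgebraic, then $\omega(\delta)\le C'\delta^\alpha$ for $0<\delta\le1$, where $C',\alpha>0$ depend only on $\cF$, $\mu$ and $L$.
\end{theorem}
\begin{proof}
Let $\cG_0$ be the definable family of maps $G(w)=\nabla f(x_0+Rw)/(LR)$, over all admissible $f$, $x_0$ and $R$. Each is $1$-Lipschitz. It is the gradient of a function $\varphi\ge0$ that vanishes somewhere in $B(0,1)$ and satisfies $\|\nabla\varphi\|^2\ge2\varphi/\kappa$. By the Arzel\`a--Ascoli theorem, the closure $\cG$ of $\cG_0$ under locally uniform convergence is a compact metric space, and its members have the same properties. Moreover, $\|G\|$ belongs to the class $\cR$ of \eqref{eq:class} for each $G\in\cG$. By the proof of Theorem~\ref{thm:main}, one algorithm finds a zero of every $G\in\cG$ with $N$ exact queries in $B(0,c_\kappa)$. All queries below are restricted to this ball.

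Fix $\epsilon>0$. We prove the following claim by induction on $j$. Suppose that $A\subseteq\cG$ is nonempty and closed, and that $j$ exact queries suffice to output a zero of any $G\in A$. Then there are an open set $O\supseteq A$ and $\delta>0$ such that $j$ queries with errors at most $\delta$ suffice to output $w$ with $\|G(w)\|<\epsilon$ for any $G\in O$.

For $j=0$, the members of $A$ have a common zero $w$, and we take $O=\{G:\|G(w)\|<\epsilon\}$. For $j\ge1$, let $w$ be the first exact query. For each $g$ in the compact set $\{G(w):G\in A\}$, apply the induction hypothesis to $A_g=\{G\in A:G(w)=g\}$, obtaining $O_g$ and $\delta_g$. There is $r_g>0$ such that
\[
\dist(G,A)<r_g\ \text{ and }\ \|G(w)-g\|<3r_g\quad\Longrightarrow\quad G\in O_g .
\]
Indeed, otherwise a sequence outside $O_g$ would converge to a member of $A_g$. Cover $\{G(w):G\in A\}$ by finitely many open balls with centers $g_i$ and radii $r_{g_i}$. Let $\delta$ be the least of the numbers $\delta_{g_i}$ and $r_{g_i}$. Let $O$ consist of those $G$ for which $\dist(G,A)<\delta$ and $G(w)$ lies in one of these balls. For $G\in O$, the noisy answer at $w$ is at distance less than $2r_{g_i}$ from some $g_i$. For any such $i$ we have $G\in O_{g_i}$, and we continue with the algorithm for $O_{g_i}$. This proves the claim.

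Let $\omega_0(\delta)\in[0,1]$ be the infimum of those $\epsilon>0$ for which
\[
\exists w_1\,\forall g_1\cdots\exists w_N\,\forall g_N\,\exists w\ \forall G\in\cG_0:\quad
\max_i\|G(w_i)-g_i\|\le\delta\ \Rightarrow\ \|G(w)\|\le\epsilon .
\]
This formula says that $N$ noisy queries achieve residual at most $\epsilon$. The claim with $A=\cG$ shows that $\omega_0(\delta)\to0$. By \eqref{eq:eb}, we can take $\omega(\delta)=\kappa(\omega_0(\delta)+\delta)$. If $\cF$ is semialgebraic, then so is $\omega_0$, and its Puiseux expansion at $0$ gives the power bound.
\end{proof}

For a semialgebraic family, the same $N$ queries therefore reduce the distance from $R$ to $\epsilon\le R/2$ with oracle precision $\log(1/\delta)=O(\log(R/\epsilon))$. The implied constant depends on $\cF$, $\mu$ and $L$.

Theorem~\ref{thm:robust} also covers gradient errors of norm at most $l\dist(x,X^\star)^2$, the counterpart of the vanishing disturbances in \cite{budhraja}. In that case we may take $\delta=l(1+c_\kappa)^2R/L$. For small $R$, each run replaces $R$ by a constant multiple of $R^{1+\alpha}$, so restarting converges superlinearly.

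\section{Lower Bounds}

The settling time bound for the flow in \cite{garg,budhraja} depends on the objective only through $\mu$. In discrete time, both a restriction on the family and a bound on $L$ are needed, already in one dimension. Part (a) below is a resisting-oracle argument in the style of \cite{ny}.

\begin{theorem}[\textbf{Necessity of the Assumptions}]\label{thm:lower}
Let $n=1$, and let the oracle return both $f(x)$ and $f'(x)$.
\begin{enumerate}
\item[(a)] There is $\gamma\in(0,1)$ such that, for all $N\ge1$ and $R>0$, some semialgebraic family of size $O(N)$ has the following properties. Its members satisfy $\frac12\le f''\le\frac32$ and have their minimizers in $[-R,R]$. Every algorithm with $N$ queries misses the minimizer of some member by at least $\gamma^{N+1}R$.
\item[(b)] There is one semialgebraic family of $1$-strongly convex functions such that, for every $\kappa>5$, exact minimization of its members with $\kappa$-Lipschitz derivative requires at least $\log_2\log_4(\kappa-1)$ queries.
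\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take a piecewise polynomial $C^2$ function that is supported in $[-1,1]$ and equals $-u$ on $[-\frac12,\frac12]$. Multiply it by a small $\gamma\in(0,\frac14]$ to obtain a function $b$ with $|b''|\le\frac12$. For signs $s_0,\dots,s_N$, put $r_k=\gamma^kR$, $c_0=0$, $c_{k+1}=c_k+s_kr_{k+1}$, $I_k=(c_k-r_k,c_k+r_k)$, and
\[
f_s(x)=\frac{x^2}2+\sum_{k=0}^Ns_kr_k^2\,b\Big(\frac{x-c_k}{r_k}\Big).
\]
The intervals are nested. The $k$th summand and its first two derivatives vanish outside $I_k$. On $I_{k+1}$ it is affine with slope $c_k-c_{k+1}$. At each point, at most one summand therefore has nonzero second derivative, so $\frac12\le f_s''\le\frac32$. On $I_{N+1}$ we have $f_s'(x)=x-c_{N+1}$, so the minimizer is $c_{N+1}$. Indexing the $2^{N+1}$ functions by one integer parameter gives a family of size $O(N)$.

The two choices of $s_k$ give disjoint intervals $I_{k+1}$. At query number $k+1$, the adversary chooses $s_k$ so that the query lies outside $I_{k+1}$. The answer does not depend on later signs. After $N$ queries, $s_N$ is still free, and the two possible minimizers are $2\gamma^{N+1}R$ apart.

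(b) Let $q(u)$ equal $0$ for $u\le\frac14$, $2(u-\frac14)^2$ on $[\frac14,\frac34]$, $2u-1$ on $[\frac34,1]$, and $u^2$ for $u\ge1$. This function is convex, with a $4$-Lipschitz derivative. For $A>1$ and $\theta\in[1/A,1]$, put
\[
f_{A,\theta}(x)=\frac{x^2}2-2x+A\theta^2q(x/\theta).
\]
Take $A=(\kappa-1)/4$. Then $f_{A,\theta}$ is $1$-strongly convex and has a $\kappa$-Lipschitz derivative. Its minimizer is $(2+A\theta)/(1+4A)\in[\theta/4,3\theta/4]$, which determines $\theta$.

The answer at $x$ is the same for all $\theta\le x$, and it is the same for all $\theta\ge4x$. So if $\log_4\theta$ can range over an interval of length $\lambda>1$, the adversary can retain an interval of length at least $(\lambda-1)/2$. After $N$ queries, an interval of positive length remains whenever $2^N<1+\log_4A=\log_4(\kappa-1)$.
\end{proof}

Letting $R$ grow in (a) shows that, on the class of all smooth strongly convex functions with $\kappa=3$, no fixed number of queries guarantees even a fixed tolerance. Part (a) also shows that the constant in Theorem~\ref{thm:main} must grow at least linearly with the size. Part (b) shows that $\mu$ alone does not control the count, even for a single two-parameter family.

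\section{Conclusion}

Exact convergence in a number of steps independent of the initialization is attainable with gradient evaluations alone. It holds on every definable family of smooth PL functions with given constants $\mu$ and $L$, and it can fail if either definability or the bound on $L$ is dropped. For semialgebraic families the number of gradients is polynomial in the description size and in $\kappa$. With inexact gradients, the factor $\log(R/\epsilon)$ appears in the precision of the answers and no longer in their number. We have not optimized the polynomial, and for convex families there is a gap between our bounds $\log\log\kappa$ and $\log^2\kappa$. It also remains open which families admit fixed-time methods with polynomial arithmetic cost.

\end{document}
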